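\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ER}{\mathbf{ER}}
\newcommand{\pts}{p_{T\wedge S}}
\newcommand{\Qh}{\widehat Q}
\newcommand{\tauh}{\widehat\tau}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{Range}

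\title{What Is the Weak-to-strong Risk under Spurious Correlations?\\ A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Liu, Dong and Lei gives the limiting risk of a strong student that is fine-tuned on the pseudolabels of a weak teacher, when both training sets may be group-imbalanced. We show that this theorem is false as stated, so no proof of the published formula exists. We then determine the true limit under the same hypotheses, over the whole parameter range, with a short and self-contained proof. The idea is to add one sample to each regression and use exchangeability. This yields one identity for the teacher and two for the student, and these identities determine both risks. The published formula follows from ours after two approximations: the group mixture is replaced by a single Gaussian, and four variance constants are replaced by their first-order terms in the dimension-to-sample ratios.
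\end{abstract}

\section{Introduction}

A strong model that learns from the predictions of a weak one can end up more accurate than its teacher. This is known as \emph{weak-to-strong (W2S) generalization} \citep{burns}. To study it under spurious correlations, \citet{liu} introduced a regression model in which the labeled, unlabeled and test data have different minority fractions $\eta_\ell,\eta_u,\eta_t$. Their main theorem (Theorem~2, stated formally as Theorem~3) is a formula for the student's risk when the dimension and the sample sizes grow proportionally. Their Theorem~1 is the companion formula for the teacher.

Their argument splits the sample covariance matrices into blocks, applies truncation and the matrix Bernstein inequality to the blocks, expands a resolvent to second order, and evaluates four fourth-moment terms. We know of no other argument for the theorem, and of no earlier correction. We ask \emph{whether the two risks can be found without expanding any large matrix}. They can, and the answer differs from the published one.

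\paragraph{Our contributions.}
We do not prove the published statement, since it is false. We prove its corrected form with no added hypothesis.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact risks with a short proof.} Theorems~\ref{thm:teacher} and~\ref{thm:student} give the limiting risks for all admissible sample ratios, minority fractions and representations. Appendix~\ref{apx:main} contains the whole proof, including the integrability needed to take limits of expectations. Its tools are the Sherman--Morrison formula, the Efron--Stein inequality and a volume comparison.
\item \textbf{The status of the published formula.} Proposition~\ref{prop:false} is a counterexample that can be checked independently of the two theorems. Corollary~\ref{cor:shift} recovers every term of the published formula, with corrected coefficients, in the Gaussian model whose moments \citet{liu} use. Corollary~\ref{cor:mix} gives the leading terms in the mixture model that they define.
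\end{itemize}

\subsection{Related Works}

\paragraph{W2S generalization in regression.}
The model and the question are those of \citet{liu}. The split of the student's risk into an inherited part and a part that pseudolabels average away is due to \citet{dong}. They treat jointly Gaussian features, and their formula does contain an inflation factor of the kind restored here. Other precise analyses of two-stage regression include \citet{ildiz}, \citet{wu} and \citet{zeinalpour}, which concern different feature models.

\paragraph{Leave-one-out arguments.}
Rank-one updates are a standard route to high-dimensional limits; see \citet{elkaroui} for regression. The closest argument to ours is that of \citet{mourtada}, who adds one sample and uses exchangeability to bound the risk of least squares from below. Our identity \eqref{eq:exch} is a matrix version of his, and our counterexample is an application of his bound. Equation \eqref{eq:Q} is of Marchenko--Pastur type; compare the equations for mixtures in \citet{louart}. Up to scaling, it also defines the multivariate $t$ scatter matrix of \citet{kent}. The monotonicity argument that we use for its uniqueness is standard for such equations.

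\paragraph{Small eigenvalues of sample covariances.}
Lemma~\ref{lem:inv} averages a quadratic form over nearby directions, an idea taken from \citet{oliveira} and \citet{mourtada}. As in \citet{livshyts}, the cost of the perturbation is measured by the Hilbert--Schmidt norm of the design. Mourtada's negative moment bound requires the sample size to exceed a constant multiple of the dimension. We need every ratio above one, so we give a direct proof.

\section{A Corrected Theory of W2S under Spurious Correlation}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For $\Theta\in\R^{d\times k}$, the vector $\vect\Theta$ stacks the rows of $\Theta$, so that $(z\otimes u)^\top\vect\Theta=z^\top\Theta u$. The partial trace $\ptr A$ of $A\in\R^{kd\times kd}$ is the sum of its $d$ diagonal $k\times k$ blocks. In particular, $\ptr(\vect\Theta\,(\vect\Theta)^\top)=\Theta^\top\Theta$. A sequence of random variables $X$ has \emph{bounded moments} if $\limsup\E|X|^q<\infty$ for every $q\ge1$. Our $d,\gamma,\nu$ are the $d_z,\gamma_z,\nu_z$ of \citet{liu}.

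\subsection{Problem Setup}

\begin{definition}[Downstream task]\label{def:task}
Fix $\mu_\xi\in\R^p$ and $\sigma_\xi,\sigma_y>0$. A sample from $\Dcal(\eta)$ has a group label $g\sim\mathrm{Bernoulli}(\eta)$, a group feature $\xi\mid g\sim\Ncal(g\mu_\xi,\sigma_\xi^2I_p)$, and a core feature $z\sim\Ncal(0,I_d)$ independent of $(g,\xi)$. Its label is $y=f_*+\epsilon$, where $f_*=z^\top\beta_*$ and $\epsilon\sim\Ncal(0,\sigma_y^2)$ is independent noise.
\end{definition}

This is the model of \citet{liu}, which we call the \emph{mixture model}. For comparison we also use the \emph{mean-shift model}, in which $g$ is replaced by the constant $\eta$. The features have the same law in both models when $\mu_\xi=0$ or $\eta\in\{0,1\}$. We write $\E_\eta$ for expectation over one sample from $\Dcal(\eta)$.

\begin{definition}[Weak and strong models]\label{def:models}
Let $2\le p_S\le p_T\le p$, and let $T\in\R^{p\times(p_T-1)}$ and $S\in\R^{p\times(p_S-1)}$ have orthonormal columns. The teacher uses the features $z\otimes w$ and the student uses $z\otimes\psi$, where
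\[
w=[1;T^\top\xi]\in\R^{p_T},\qquad \psi=[1;S^\top\xi]\in\R^{p_S}.
\]
Put $\mu_T=T^\top\mu_\xi$, $\mu_S=S^\top\mu_\xi$, $\Xi=T^\top S$ and $\pts=1+\|\Xi\|_F^2$.
\end{definition}

\paragraph{W2S fine-tuning pipeline.}
Supervised fine-tuning (SFT) fits the teacher $f_T$ by least squares to $n$ labeled samples from $\Dcal(\eta_\ell)$. W2S fine-tuning then fits the student $f_S$ by least squares to the values of $f_T$ on $N$ fresh samples from $\Dcal(\eta_u)$. (\citet{liu} embed the features isometrically in larger spaces and take minimum-norm solutions, which gives the same predictors.) The excess risk is $\ER_{\eta_t}(f)=\E_{\eta_t}[(f-f_*)^2]$. We allow any $\eta_\ell,\eta_u,\eta_t\in[0,1]$.

\subsection{Risks of the Teacher and the Student}\label{sec:main}

\begin{assumption}[Proportional asymptotic limit]\label{asm}
The sizes $d,n,N$ tend to infinity with $d/n\to\gamma\in(0,1/p_T)$ and $d/N\to\nu\in(0,1/p_S)$. The vector $\beta_*\in\R^d$ is arbitrary, and all other parameters are fixed.
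\end{assumption}

Each regression is summarized by one matrix of fixed size. For a random vector $u\in\R^k$ and $\rho\in(0,1/k)$, consider the equation
\begin{equation}\label{eq:Q}
Q\;\E\Big[\frac{uu^\top}{1+u^\top Qu}\Big]=\rho I_k,\qquad Q\succ0.
\end{equation}
Let $Q_T$ be its solution for $u=w$ under $\Dcal(\eta_\ell)$ and $\rho=\gamma$. Let $Q_S$ be its solution for $u=\psi$ under $\Dcal(\eta_u)$ and $\rho=\nu$. Lemma~\ref{lem:Q} shows that both exist and are unique. The next two theorems hold in the mixture model and in the mean-shift model.

\begin{theorem}[SFT of weak teacher (Appendix~\ref{apx:teacher})]\label{thm:teacher}
Under Assumption~\ref{asm},
\[
\E[\ER_{\eta_t}(f_T)]\ \to\ R_T:=\sigma_y^2\,\E_{\eta_t}[w^\top Q_Tw].
\]
\end{theorem}

To describe the student, regress $w$ on $\psi$ with a weight $\tau$, and call the residual $r$:
\[
\tau=\frac1{1+\psi^\top Q_S\psi},\qquad
B=\E_{\eta_u}[\tau w\psi^\top]\,\E_{\eta_u}[\tau\psi\psi^\top]^{-1},\qquad
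r=w-B\psi.
\]

\begin{theorem}[W2S fine-tuning of strong student (Appendix~\ref{apx:student})]\label{thm:student}
Under Assumption~\ref{asm},
\[
\E[\ER_{\eta_t}(f_S)]\ \to\ R_S:=\sigma_y^2\,\E_{\eta_t}\Big[\underbrace{(B\psi)^\top Q_T(B\psi)}_{\text{inherited error}}\ +\underbrace{\psi^\top V\psi}_{\text{sampling error}}\Big],
\]
where $V$ is the unique symmetric solution of the linear equation
\begin{equation}\label{eq:V}
V=\nu^{-1}Q_S\,\E_{\eta_u}\big[\tau^2\,(r^\top Q_Tr+\psi^\top V\psi)\,\psi\psi^\top\big]\,Q_S.
\end{equation}
\end{theorem}

As in \citet{liu}, the outer expectations are over all training data. They are deterministic, so convergence in probability here means ordinary convergence.

\subsection{Comparison with the Published Formula}\label{sec:compare}

Put
\[
\delta_T=\frac{\|(\eta_t-\eta_\ell)\mu_T\|^2}{\sigma_\xi^2},\quad
\delta_S=\frac{\|(\eta_t-\eta_u)\mu_S\|^2}{\sigma_\xi^2},\quad
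\delta_{TS}=\frac{\|(\eta_u-\eta_\ell)\mu_T+(\eta_t-\eta_u)\Xi\mu_S\|^2}{\sigma_\xi^2}.
\]
Theorems~1 and~3 of \citet{liu} assert that the two limits are
\begin{equation}\label{eq:published}
F_T=\sigma_y^2\gamma\,(p_T+\delta_T),\qquad
F_S=\sigma_y^2\gamma\,\big(\pts+\delta_{TS}+\nu(p_T-\pts)(p_S+\delta_S)\big).
\end{equation}

\begin{proposition}[Counterexample]\label{prop:false}
Let $S=T$ and $\eta_\ell=\eta_u=\eta_t$. Then $F_T=F_S=\sigma_y^2p_T\gamma$. However, under Assumption~\ref{asm}, the lower limits of both expected excess risks are at least $\sigma_y^2p_T\gamma/(1-p_T\gamma)$.
\end{proposition}

This gap does not depend on $\nu$, so the $\Theta(\nu)$ term in their informal Theorem~2 cannot absorb it.

Two steps of the published argument fail. First, the proof of their Lemma~2 bounds each block of the covariance fluctuation by $O_{\mathbb P}(\sqrt{\log n/n})$, and then uses the same bound for the operator norm of the whole matrix. There are $d^2$ blocks, and that norm does not vanish when $d/n\to\gamma>0$. Second, their moment matrices correspond to $\E_\eta[\xi\xi^\top]=\sigma_\xi^2I+\eta^2\mu_\xi\mu_\xi^\top$. This holds in the mean-shift model, but the mixture has $\eta$ in place of $\eta^2$. The following corollaries isolate the two effects.

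\begin{corollary}[Closed form in the mean-shift model]\label{cor:shift}
For $k\ge2$ and $\rho\in(0,1/k)$, define $a,b>0$ by
\[
a=\frac{\rho}{1-k\rho},\qquad \E\Big[\frac1{1+a+b\chi^2_{k-1}}\Big]=1-k\rho.
\]
Then $\rho<a<b$, and $b=\rho+O(\rho^2)$ as $\rho\to0$. Let $(a_T,b_T)$ and $(a_S,b_S)$ be the values at $(k,\rho)=(p_T,\gamma)$ and $(p_S,\nu)$. In the mean-shift model,
\begin{align*}
R_T/\sigma_y^2&=a_T+b_T(p_T-1+\delta_T),\\
R_S/\sigma_y^2&=a_T+b_T(\pts-1+\delta_{TS})+b_T(p_T-\pts)\big(a_S+b_S(p_S-1+\delta_S)\big).
\end{align*}
\end{corollary}

Replacing $a_T,b_T$ by $\gamma$ and $a_S,b_S$ by $\nu$ gives exactly \eqref{eq:published}. Comparing term by term,
\[
\frac1{1-p_T\gamma}\ \le\ \frac{R_S}{F_S}\ \le\ \frac{b_Tb_S}{\gamma\nu}=1+O(\gamma+\nu).
\]
Thus, in the mean-shift model, the published formula is accurate for small ratios but is too small for every choice of parameters. This includes all instances of the mixture model with $\eta_\ell=\eta_u=0$ and $\eta_t\in\{0,1\}$, so the failure is not special to $S=T$. For general minority fractions, the mixture changes the leading terms as well.

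\begin{corollary}[Leading terms in the mixture model]\label{cor:mix}
For $X\in\{T,S\}$, let $\Sigma_X(\eta)=\sigma_\xi^2I+\eta(1-\eta)\mu_X\mu_X^\top$. Put
\[
\Gamma=\big(\sigma_\xi^2\Xi+\eta_u(1-\eta_u)\mu_T\mu_S^\top\big)\Sigma_S(\eta_u)^{-1},\qquad
v=(\eta_u-\eta_\ell)\mu_T+(\eta_t-\eta_u)\Gamma\mu_S.
\]
In the mixture model, as $\gamma,\nu\to0$ with the other parameters fixed,
\begin{align*}
R_T&=\sigma_y^2\gamma\Big(p_T+(\eta_t-\eta_\ell)(1-2\eta_\ell)\,\mu_T^\top\Sigma_T(\eta_\ell)^{-1}\mu_T+O(\gamma)\Big),\\
R_S&=\sigma_y^2\gamma\Big(1+\tr\big(\Sigma_T(\eta_\ell)^{-1}\Gamma\Sigma_S(\eta_t)\Gamma^\top\big)+v^\top\Sigma_T(\eta_\ell)^{-1}v+O(\gamma+\nu)\Big).
\end{align*}
\end{corollary}

\begin{remark}[When is the W2S gain $R_T-R_S$ positive?]\label{rmk:gain}
The following hold in the mixture model.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Matching the test distribution suffices.} If $\eta_u=\eta_t$ and $\range(T)\ne\range(S)$, then for every $\gamma$ and $\eta_\ell$ the gain is positive once $\nu$ is small.
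\item \textbf{Matching the labeled distribution does not suffice}, contrary to Remark~2(a) of \citet{liu}. Take $T=e_1$, $S=(e_1+e_2)/\sqrt2$, $\mu_\xi=2\sigma_\xi e_2$, $\eta_\ell=\eta_u=0$ and $\eta_t=1$. Corollary~\ref{cor:shift} gives $R_T=\sigma_y^2(a_T+b_T)$ and $R_S\ge\sigma_y^2(a_T+\frac32b_T)$.
\item \textbf{The quadratic mismatch penalty found by \citet{liu} survives.} If $\Xi=0$ and $\mu_S=0$, then as $\gamma,\nu\to0$, Corollary~\ref{cor:mix} gives
\[
\frac{R_S}{\sigma_y^2\gamma}\to1+\frac{(\eta_u-\eta_\ell)^2\|\mu_T\|^2}{\sigma_\xi^2+\eta_\ell(1-\eta_\ell)\|\mu_T\|^2}.
\]
For $0<\eta_\ell<1$, this penalty stays bounded as the groups move apart.
\end{enumerate}
\end{remark}

\section{Conclusions and Future Directions}

Three exchangeability identities determine the limiting risks of W2S under spurious correlations throughout the range of Assumption~\ref{asm}. They show that the published formula is a small-ratio approximation for the mean-shift model. Our correction concerns the theory of \citet{liu} only, and does not bear on their real-data experiments or their retraining algorithm. It would be interesting to apply the same identities to ridge regression, where the sample sizes may fall below the feature dimensions.

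\appendix

\section{Proofs for Section~\ref{sec:main}}\label{apx:main}

The two regressions have designs of the same form. Let $(u,k,m,\rho)$ stand for $(w,p_T,n,\gamma)$ under $\Dcal(\eta_\ell)$, or for $(\psi,p_S,N,\nu)$ under $\Dcal(\eta_u)$. Given the training features $\phi_i=z_i\otimes u_i$ and one more independent sample $(z,u)$, put
\[
G=\sum_{i=1}^m\phi_i\phi_i^\top,\qquad Z=z\otimes I_k,\qquad
\Qh=Z^\top G^{-1}Z,\qquad \tauh=\frac1{1+u^\top\Qh u}.
\]
The new feature vector is $\phi=z\otimes u=Zu$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
(G+\phi\phi^\top)^{-1}\phi=\tauh\,G^{-1}Zu.
\end{equation}
We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{blm}. If $F$ and $F_1,\dots,F_m$ are square-integrable functions of $m$ independent variables, and $F_i$ does not depend on the $i$-th variable, then $\Var F\le\sum_i\E(F-F_i)^2$.

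\subsection{SFT of Weak Teacher}\label{apx:teacher}

\begin{proof}[Proof of Theorem~\ref{thm:teacher}]
Since $w_1=1$, the teacher's class contains $f_*$. Hence $f_T-f_*=z^\top\Delta_Tw$, where $\vect\Delta_T=G^{-1}\sum_i\phi_i\epsilon_i$. Given the design, this vector has law $\Ncal(0,\sigma_y^2G^{-1})$. Lemma~\ref{lem:Q} below therefore gives
\begin{equation}\label{eq:gram}
\E[\Delta_T^\top\Delta_T]=\sigma_y^2\,\E[\ptr G^{-1}]\to\sigma_y^2Q_T.
\end{equation}
The theorem follows, because $\ER_{\eta_t}(f_T)=\E_{\eta_t}[w^\top\Delta_T^\top\Delta_Tw]$.
\end{proof}

\begin{lemma}\label{lem:inv}
For large $m$, the matrix $G$ is almost surely invertible. Moreover, $m\|G^{-1}\|$ has bounded moments.
\end{lemma}

\begin{proof}
Since $k\rho<1$, we can fix $\alpha<1$ and $\delta>0$ with $(1+\delta)k\rho+\delta<\alpha$. Constants $C$ below do not depend on $d,m,t$.

We first check that $\E|\theta^\top\phi|^{-\alpha}\le C$ for all unit vectors $\theta=\vect\Theta$. A Gaussian variable $Y$ of any mean with $\E Y^2=1$ has density at most $1$ on $[-\frac12,\frac12]$. By scaling, every nonzero Gaussian variable, possibly constant, satisfies $\E|Y|^{-\alpha}\le C(\E Y^2)^{-\alpha/2}$. Given $u$, the variable $\theta^\top\phi=z^\top\Theta u$ is Gaussian with variance $\|\Theta u\|^2\ge(v^\top u)^2/k$, where $v$ is a top right singular vector of $\Theta$. Given $g$, the variable $v^\top u$ is Gaussian, and its second moment is bounded below because $\E[uu^\top\mid g]\succ0$. Two applications of the Gaussian bound prove the claim.

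Let $0<t\le\frac12$. Normalize volume in $\R^{kd}$ so that the unit ball has volume one, and set
\[
J=\int_{1/2\le\|\theta\|\le3/2}\exp(-\theta^\top G\theta/t^2)\,d\theta.
\]
The inequality $e^{-x^2}\le|x|^{-\alpha}$, independence of the samples, and $kd\le m$ give $\E J\le(Ct^\alpha)^m$.

Consider the event that $\lambda_{\min}(G)\le mt^2$ and $\tr G\le kdm\,t^{-2\delta}$. Take the ball of radius $t^{1+\delta}$ around a unit eigenvector for $\lambda_{\min}(G)$. On this event, the average of $\theta^\top G\theta$ over the ball is
\[
\lambda_{\min}(G)+t^{2+2\delta}\,\frac{\tr G}{kd+2}\le2mt^2,
\]
so $J\ge t^{(1+\delta)kd}e^{-2m}$ by Jensen's inequality. By Markov's inequality and the choice of $\delta$, the event has probability at most $\min(1,Ct^\delta)^m$ for large $m$.

Finally, $\tr G/(kdm)$ is an average of the squared entries of the $\phi_i$, so it has bounded moments. Hence, for each $j$ and all large $m$,
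\[
\Pr[\lambda_{\min}(G)\le mt^2]\le(Ct^\delta)^j+C_jt^{2\delta j}\qquad\text{for all }0<t\le\tfrac12.
\]
Since $j$ is arbitrary, both assertions follow.
\end{proof}

\begin{lemma}\label{lem:Q}
Equation \eqref{eq:Q} has a unique solution $Q$. Moreover, $\E[\ptr G^{-1}]\to Q$, and $\Qh\to Q$ in $L^q$ for every finite $q$.
\end{lemma}

\begin{proof}
\textbf{Concentration.}
By Lemma~\ref{lem:inv}, $\|\Qh\|\le\|z\|^2\|G^{-1}\|$ has bounded moments. Given $G$, the mean of $\Qh$ is $\ptr G^{-1}$. Each entry of $\Qh$ equals $z^\top Az$ for a $d\times d$ submatrix $A$ of $G^{-1}$, so its conditional variance is at most $2d\|G^{-1}\|^2$.

Let $G_i=G-\phi_i\phi_i^\top$. The matrix $G_i^{-1}-G^{-1}$ has rank at most one and lies between $0$ and $G_i^{-1}$. Its partial trace is therefore positive semidefinite with trace at most $\|G_i^{-1}\|$. By Efron--Stein, each entry of $\ptr G^{-1}$ has variance at most $m\,\E\|G_1^{-1}\|^2$. Lemma~\ref{lem:inv}, applied with $m$ and with $m-1$ samples, now gives $\E\|\Qh-\E\Qh\|_F^2=O(1/m)$.

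\textbf{Adding one sample.}
The $m+1$ samples are exchangeable, so $\E[(G+\phi\phi^\top)^{-1}\phi\phi^\top]=I_{kd}/(m+1)$. Take partial traces, using \eqref{eq:SM} and the identity $\ptr(x\phi^\top)=Z^\top xu^\top$ for $x\in\R^{kd}$. This yields
\begin{equation}\label{eq:exch}
\E\big[\tauh\,\Qh uu^\top\big]=\frac d{m+1}\,I_k.
\end{equation}
Let $Q\succeq0$ be a limit point of the bounded sequence $\E\Qh=\E[\ptr G^{-1}]$. Along the corresponding subsequence, $\Qh\to Q$ in $L^2$, and hence in every $L^q$ by the moment bounds. The limit of \eqref{eq:exch} is $QH(Q)=\rho I_k$, where $H(Q)=\E[uu^\top/(1+u^\top Qu)]$. In particular, $Q$ is invertible and solves \eqref{eq:Q}.

\textbf{Uniqueness.}
Let $Q,Q'$ be solutions, and let $c$ be the least number with $Q\preceq cQ'$. If $c>1$, then $1+u^\top Qu<c(1+u^\top Q'u)$, so $H(Q)\succ H(Q')/c$. Inverting gives $Q\prec cQ'$, which contradicts the choice of $c$. Thus $Q\preceq Q'$, and $Q=Q'$ by symmetry. All limit points coincide, so the whole sequence converges.
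\end{proof}

\subsection{W2S Fine-tuning of Strong Student}\label{apx:student}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Both estimation errors are linear in the label noise, so we may take $\sigma_y=1$. Given the teacher's design, $\Delta_T$ is centered Gaussian, and its total variance has bounded moments by Lemma~\ref{lem:inv}. Hence $\|\Delta_T\|_F$ has bounded moments. From now on, $G,\Qh,\tauh$ refer to the student's design.

The student's class also contains $f_*$. Therefore $f_S-f_*=z^\top\Delta_S\psi$ is the least squares fit to the targets $h_i=z_i^\top\Delta_Tw_i$. Given $\Delta_T$ and $w_i$, the target $h_i$ has law $\Ncal(0,\|\Delta_Tw_i\|^2)$, so it has bounded moments. The fitted values are an orthogonal projection of the targets, so
\[
\|\Delta_S\|_F^2\le N\|G^{-1}\|\cdot\frac1N\sum_{i=1}^Nh_i^2
\]
has bounded moments too. Pass to any subsequence along which
\[
\E[\Delta_T^\top\Delta_S]\to L,\qquad \E[\Delta_S^\top\Delta_S]\to M.
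\]
Along it, $\E[\ER_{\eta_t}(f_S)]\to\E_{\eta_t}[\psi^\top M\psi]$. It suffices to show that $M-B^\top Q_TB$ solves \eqref{eq:V}, and that \eqref{eq:V} has at most one symmetric solution.

\textbf{Adding one sample.}
Draw one more sample $(z,w,\psi)$ from $\Dcal(\eta_u)$, and let $e=z^\top(\Delta_Tw-\Delta_S\psi)$ be its residual. By \eqref{eq:SM}, the fit $\Delta_S^+$ on all $N+1$ samples is given by $\vect\Delta_S^+=\vect\Delta_S+\tauh e\,G^{-1}Z\psi$. Applying $Z^\top$ gives
\[
(\Delta_S^+)^\top z=\Delta_S^\top z+\tauh e\,\Qh\psi.
\]
After refitting, the new sample therefore has residual $e-\tauh e\,\psi^\top\Qh\psi=\tauh e$.

The normal equations say that $\sum_{i=1}^{N+1}e_i^+z_i\psi_i^\top=0$, where the $e_i^+$ are the residuals of $\Delta_S^+$. Multiply this sum on the left by $\Delta_T^\top$ or by $(\Delta_S^+)^\top$. Neither matrix depends on the order of the $N+1$ samples. In each case the summands thus have equal expectations, which must be zero. For the last summand, this reads
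\begin{equation}\label{eq:two}
\E\big[\tauh e\,\Delta_T^\top z\,\psi^\top\big]=0,\qquad
\E\big[\tauh e\,(\Delta_S^\top z+\tauh e\,\Qh\psi)\,\psi^\top\big]=0.
\end{equation}

\textbf{Taking the limit.}
We have $|\tauh-\tau|\le\|\psi\|^2\|\Qh-Q_S\|$. The variables $e$, $\|\Delta_T^\top z\|$ and $\|\Delta_S^\top z\|$ have bounded moments, since $z$ is Gaussian and independent of $(\Delta_T,\Delta_S,w,\psi)$. By Lemma~\ref{lem:Q} and H\"older's inequality, replacing $(\Qh,\tauh)$ by $(Q_S,\tau)$ changes the left sides of \eqref{eq:two} by $o(1)$.

After this replacement, integrate over $z$, using
\[
\E_z[ez]=\Delta_Tw-\Delta_S\psi,\qquad \E_z[e^2]=\|\Delta_Tw-\Delta_S\psi\|^2.
\]
Then integrate over $(\Delta_T,\Delta_S)$, which is independent of $(w,\psi)$. Write $H=\E_{\eta_u}[\tau\psi\psi^\top]=\nu Q_S^{-1}$, so that $\E_{\eta_u}[\tau w\psi^\top]=BH$. By \eqref{eq:gram}, the two identities become
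\begin{gather*}
(Q_TB-L)H=0,\\
(M-L^\top B)H=Q_S\,\E_{\eta_u}\big[\tau^2(w^\top Q_Tw-2w^\top L\psi+\psi^\top M\psi)\,\psi\psi^\top\big].
\end{gather*}
The first gives $L=Q_TB$. Put $V=M-B^\top Q_TB$. In the second, the left side is then $\nu VQ_S^{-1}$, and the quadratic form on the right is $r^\top Q_Tr+\psi^\top V\psi$. This is \eqref{eq:V}.

\textbf{Uniqueness.}
The difference $W$ of two symmetric solutions is fixed by the order-preserving linear map $\Lcal(W)=\nu^{-1}Q_S\,\E_{\eta_u}[\tau^2(\psi^\top W\psi)\psi\psi^\top]\,Q_S$. Since $\tau^2(1+\psi^\top Q_S\psi)=\tau$,
\begin{equation}\label{eq:contract}
Q_S-\Lcal(Q_S)=\nu^{-1}Q_S\,\E_{\eta_u}[\tau^2\psi\psi^\top]\,Q_S\succ0.
\end{equation}
Hence $\Lcal(Q_S)\preceq\kappa Q_S$ for some $\kappa\in(0,1)$. Choose $c$ with $-cQ_S\preceq W\preceq cQ_S$. Applying $\Lcal$ repeatedly gives $W=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:compare}}

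\subsection{The Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Here $\pts=p_T$ and $\delta_T=\delta_{TS}=0$, which gives the values of $F_T$ and $F_S$. The student has the teacher's features and a design of full column rank, so $f_S=f_T$. Their common expected excess risk is $\sigma_y^2\E X$, where $X=\phi^\top G^{-1}\phi$ for the teacher's design.

We now follow \citet{mourtada}. By \eqref{eq:SM}, $X/(1+X)=\phi^\top(G+\phi\phi^\top)^{-1}\phi$. This is one of $n+1$ exchangeable leverage scores whose sum is $p_Td$, so its mean is $p_Td/(n+1)$. Jensen's inequality gives $\E X\ge p_Td/(n+1-p_Td)$, which tends to $p_T\gamma/(1-p_T\gamma)$.
\end{proof}

\subsection{Evaluating the Limits}

We first expand the solution of \eqref{eq:Q} for small $\rho$. Taking the trace of that equation gives
\begin{equation}\label{eq:trace}
k\rho=\E\Big[\frac{u^\top Qu}{1+u^\top Qu}\Big]\ \ge\ \min(1,\|Q\|)\,\min_{\|x\|=1}\E\Big[\frac{(x^\top u)^2}{1+(x^\top u)^2}\Big].
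\end{equation}
The last minimum is positive, so $\|Q\|=O(\rho)$ as $\rho\to0$. Thus $H(Q)=\E[uu^\top]+O(\rho)$, and
\begin{equation}\label{eq:small}
Q=\rho\,\E[uu^\top]^{-1}+O(\rho^2).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Suppose first that $u=[1;\zeta]$ with $\zeta\sim\Ncal(0,I_{k-1})$. By uniqueness, $Q$ is invariant under orthogonal transformations of $\zeta$, so $Q=\diag(a,bI_{k-1})$ for some $a,b>0$. The equality in \eqref{eq:trace} gives $\E[(1+a+b\chi^2_{k-1})^{-1}]=1-k\rho$. The top left entry of \eqref{eq:Q} then gives $a(1-k\rho)=\rho$. These are the stated equations, and they determine $b$ by monotonicity. Strict Jensen gives $1+a+(k-1)b>(1-k\rho)^{-1}=1+ka$, so $b>a$. The expansion of $b$ follows from \eqref{eq:small}.

An invertible change of coordinates $u\mapsto Au$ sends $Q$ to $A^{-\top}QA^{-1}$. Applied to $w$ or to $\psi$, it leaves $\tau$ and the quadratic forms in Theorems~\ref{thm:teacher} and~\ref{thm:student} unchanged. We may therefore use the standardized features
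\[
w=\big[1;\,T^\top(\xi-\eta_\ell\mu_\xi)/\sigma_\xi\big],\qquad
\psi=\big[1;\,S^\top(\xi-\eta_u\mu_\xi)/\sigma_\xi\big],
\]
for which $Q_T=\diag(a_T,b_TI)$ and $Q_S=\diag(a_S,b_SI)$. Under $\Dcal(\eta)$, write $\xi=\eta\mu_\xi+\sigma_\xi\zeta$ with $\zeta\sim\Ncal(0,I_p)$. For $\eta=\eta_u$ we have $\psi=[1;S^\top\zeta]$ and
\[
w=\big[1;\,(\eta_u-\eta_\ell)\mu_T/\sigma_\xi+\Xi S^\top\zeta\big]+\big[0;\,T^\top(I-SS^\top)\zeta\big].
\]
The first summand is linear in $\psi$. The second is centered and independent of $\psi$. They are therefore $B\psi$ and $r$, and
\[
c:=\E_{\eta_u}[r^\top Q_Tr]=b_T\tr(I-\Xi\Xi^\top)=b_T(p_T-\pts).
\]
By this independence and \eqref{eq:contract}, $V=cQ_S$ solves \eqref{eq:V}. For $\eta=\eta_t$ we have $\psi=[1;(\eta_t-\eta_u)\mu_S/\sigma_\xi+S^\top\zeta]$ and $w=[1;(\eta_t-\eta_\ell)\mu_T/\sigma_\xi+T^\top\zeta]$. Hence
\begin{align*}
\E_{\eta_t}[w^\top Q_Tw]&=a_T+b_T(p_T-1+\delta_T),\\
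\E_{\eta_t}[(B\psi)^\top Q_T(B\psi)]&=a_T+b_T(\|\Xi\|_F^2+\delta_{TS}),\\
\E_{\eta_t}[\psi^\top V\psi]&=c\,\big(a_S+b_S(p_S-1+\delta_S)\big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix} and Remark~\ref{rmk:gain}(a)]
By \eqref{eq:small}, $Q_S=O(\nu)$. Hence $B=B_0+O(\nu)$, where $B_0\psi$ is the unweighted linear regression of $w$ on $\psi$ under $\Dcal(\eta_u)$:
\[
B_0\psi=\big[1;\ \eta_u\mu_T+\Gamma(S^\top\xi-\eta_u\mu_S)\big].
\]
Equation \eqref{eq:V} gives $\|V\|\le C\nu(\|Q_T\|+\|V\|)$, so $V=O(\nu\|Q_T\|)$ for small $\nu$. Therefore
\begin{equation}\label{eq:RS0}
R_S=\sigma_y^2\,\E_{\eta_t}[(B_0\psi)^\top Q_T(B_0\psi)]+O(\nu\|Q_T\|).
\end{equation}
Next, $Q_T=\gamma\,\E_{\eta_\ell}[ww^\top]^{-1}+O(\gamma^2)$, and block inversion gives
\[
[1;x]^\top\E_{\eta_\ell}[ww^\top]^{-1}[1;x]=1+(x-\eta_\ell\mu_T)^\top\Sigma_T(\eta_\ell)^{-1}(x-\eta_\ell\mu_T).
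\]
We average this under $\Dcal(\eta_t)$. For $[1;x]=B_0\psi$, the vector $x-\eta_\ell\mu_T$ has mean $v$ and covariance $\Gamma\Sigma_S(\eta_t)\Gamma^\top$, which gives the formula for $R_S$. For $[1;x]=w$, its second moment matrix is $\Sigma_T(\eta_\ell)+(\eta_t-\eta_\ell)(1-2\eta_\ell)\mu_T\mu_T^\top$, which gives the formula for $R_T$.

Finally, fix $\gamma$, let $\eta_u=\eta_t$, and put $r_0=w-B_0\psi$. Since $\E_{\eta_u}[r_0\psi^\top]=0$, equation \eqref{eq:RS0} gives $R_T-R_S\to\sigma_y^2\,\E_{\eta_u}[r_0^\top Q_Tr_0]$ as $\nu\to0$. This limit vanishes only if $T^\top\xi$ is an affine function of $S^\top\xi$. As $\xi$ has full support and $p_S\le p_T$, that forces $\range(T)=\range(S)$.
\end{proof}

\end{document}
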